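# Existence of Solutions and Zero Duality Gap for Mixed Type Symmetric Dual Programs under Growth Conditions on the Higher-Order Terms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the mixed type nondifferentiable higher-order symmetric dual programs over cones of Ahmad, Verma and Al-Homidan, allowing coupled blocks and a kernel of class $C^1$. We assume their weak duality hypotheses, sign restrictions compatible with the cones, and higher-order terms that vanish at the origin and grow near it, with opposite signs, according to a gauge $\omega$ and a weight $\rho$. If $\int^\infty dt/\rho(t)=\infty$ and one program is feasible, there is no duality gap. If also $\int_0|\log\omega(t)|\,dt<\infty$ and both programs are feasible, then both have optimal solutions and explicit error bounds hold. No optimal solution is assumed to exist, and no Hessian or nonvanishing hypothesis is used. For every strictly convex $C^1$ gauge with $\omega'(0)=0$, the integral conditions are also necessary for these conclusions to hold throughout the class.

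**Keywords:** higher-order symmetric duality; mixed duality; cone constraints; existence of solutions; Kurdyka–Łojasiewicz inequality

## 1. Introduction

Dantzig et al. [6] introduced symmetric dual nonlinear programs, and Mangasarian [12] introduced higher-order duals. Chandra et al. [3] combined the Wolfe and Mond–Weir symmetric models. Chen [4] treated higher-order symmetric programs with support functions, Gulati and Gupta [9] considered cone constraints, and Verma et al. [17] gave a mixed higher-order model. Debnath et al. [7] removed a hypothesis from a multiobjective strong duality theorem, and Dubey et al. [8] studied a unified model over cones. As far as we know, the strong duality theorems in this line start from a given optimal solution and impose nondegeneracy conditions at it.

Ahmad, Verma and Al-Homidan [1] formulated the mixed nondifferentiable model over cones. Their strong duality theorem [1, Theorem 2] requires separable, twice differentiable data and an optimal solution at which:

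- (i) two Hessians are definite;
- (ii) two constraint vectors are nonzero;
- (iii) two implications force the higher-order variable to vanish;
- (iv) the higher-order terms are compatible at the origin.

Related ideas occur in minimax theory. For unconstrained kernels with Lipschitz gradient, Yang et al. [18] showed that stationary, minimax and saddle points coincide under a two-sided Polyak–Łojasiewicz inequality. They assumed that a saddle point exists. Thoma et al. [16] studied the connectedness of such solution sets. Zălinescu [19] gave intrinsic characterizations of second-order generalized convexity.

In this paper, we show that the weak duality hypotheses of [1], together with growth of the higher-order terms, imply inequalities of Kurdyka–Łojasiewicz type [11] for the kernel. For sign restrictions compatible with the cones, this gives three results.

- Theorem 2 proves strong duality under a local growth condition, without (ii), (iii), separability or second derivatives.
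- Theorem 4, the main result, assumes growth on the whole product of the cones. Under one integral condition, feasibility of either program implies that there is no gap. Under a second one, feasibility of both implies that both are solvable. These are the conclusions of the linear programming duality theorem, although the kernel need not be quasiconvex.
- Theorem 5 shows that neither integral condition can be weakened for smooth strictly convex gauges.

Our growth condition requires the higher-order terms to vanish at the origin. This is more restrictive than (iv), and Section 5.3 shows that (iv) would not suffice. Section 6 gives the precise comparison with [1].

## 2. Preliminaries

### 2.1. Definitions

**(a)** For a nonempty compact convex set $E$, put $s(x|E)=\max_{w\in E}x^Tw$. Its subdifferential is $\partial s(x|E)=\{w\in E:x^Tw=s(x|E)\}$, and its directional derivative at $x$ is the support function of $\partial s(x|E)$ [14]. The positive polar of a cone $C$ is $C^*$.

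Let $S$ be closed and convex, and let $y\in S$. A direction $q$ is *feasible* if $y+tq\in S$ for small $t>0$. The tangent cone $T_S(y)$ is the closure of the set of feasible directions, and $N_S(y)$ is the normal cone.

**(b)** [4] Let $\mathcal F$ be sublinear in its third argument. For differentiable functions $\theta$ and $\gamma$, consider
$$\theta(v)-\theta(y)-\gamma(p)+p^T\nabla\gamma(p)\quad\text{and}\quad \mathcal F(v,y;\nabla\theta(y)+\nabla\gamma(p)).$$
The function $\theta$ is *higher-order $\mathcal F$-convex* at $y$ with respect to $\gamma$ if the first quantity is at least the second for all $v,p$. It is *higher-order $\mathcal F$-pseudoconvex* if the first is nonnegative whenever the second is.

**(c)** A *weight* is a continuous function $\rho:[0,\infty)\to(0,\infty)$. A *gauge* is a continuous strictly increasing function $\omega:[0,\delta]\to[0,\infty)$, where $\delta>0$, with $\omega(0)=0$. We use the conditions
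$$\text{(I1)}\quad\int_0^\infty\frac{dt}{\rho(t)}=\infty,\qquad\qquad \text{(I2)}\quad\int_0^\delta|\log\omega(t)|\,dt<\infty .$$

**(d)** Let $d(y,y')$ be the infimum of $\int|\dot\gamma|/\rho(|\gamma|)$ over piecewise $C^1$ paths $\gamma$ from $y$ to $y'$. This metric induces the usual topology. Taking a segment gives
$$d(y,y+q)\le |q|\left(\frac1{\rho(|y|)}+o(1)\right)\qquad(q\to0),\tag{1}$$
uniformly for bounded $y$. Since $d(0,y)\ge\int_0^{|y|}dt/\rho(t)$, closed $d$-balls are compact under (I1).

**(e)** For $\tau>0$, put $\tau'=\min\{\tau,\omega(\delta)\}$ and
$$\kappa(\tau)=\frac{\tau'}{\omega^{-1}(\tau')},\qquad \chi(\tau)=\int_0^\tau\frac{d\lambda}{\kappa(\lambda)},$$
with $\chi(0)=0$ and $\chi(\infty)=\infty$. The function $\kappa$ is positive and continuous. For $\tau\le\omega(\delta)$, Fubini's theorem gives
$$\chi(\tau)=\int_0^{\omega^{-1}(\tau)}\log\frac{\tau}{\omega(t)}\,dt .$$
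Hence $\chi$ is finite on $[0,\infty)$ exactly when (I2) holds.

**(f)** Let $e:S\to(-\infty,\infty]$ be finite at $y$, and put $e^+(y;q)=\limsup_{t\downarrow0}\,[e(y+tq)-e(y)]/t$. The *slope* $|\nabla e|(y)$ is the supremum of $0$ and the numbers $-\rho(|y|)e^+(y;q)/|q|$, where $q\neq0$ is feasible.

### 2.2. Example

The weight $(1+t)^\theta$ satisfies (I1) exactly when $\theta\le1$. The gauge $ct^k$, with $c>0$ and $k>1$, satisfies (I2), and $\chi(\tau)=k(\tau/c)^{1/k}$ for $\tau\le c\delta^k$. The gauge $\exp(-t^{-\gamma})$, with $\gamma>0$, satisfies (I2) exactly when $\gamma<1$. Thus (I2) allows some gauges that vanish to infinite order.

### 2.3. An Error Bound

The next lemma is a version of known error bounds [2,5], with a weight as in Zhong [20]. We include its short proof.

**Lemma 1.** *Assume (I1) and (I2). Let $S$ be closed and convex, and let $e:S\to[0,\infty]$ be lower semicontinuous. Let $y_0\in S$ and $\chi(e(y_0))<R\le\infty$. Suppose that $|\nabla e|(y)\ge\kappa(e(y))$ whenever $0<e(y)<\infty$ and $d(y,y_0)<R$. Then $e$ has a zero $\hat y$ with $d(\hat y,y_0)\le\chi(e(y_0))$.*

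**Proof.** Take $\lambda\in(0,1)$ with $\chi(e(y_0))<\lambda R$. The function $\chi\circ e+\lambda d(\cdot,y_0)$ has compact sublevel sets, so it has a minimizer $y_\lambda$. Then $e(y_\lambda)<\infty$ and $\lambda d(y_\lambda,y_0)\le\chi(e(y_0))$.

Suppose that $e(y_\lambda)>0$. There are a feasible $q$ and a number $c>\lambda\kappa(e(y_\lambda))|q|/\rho(|y_\lambda|)$ such that $e(y_\lambda+tq)\le e(y_\lambda)-ct$ for small $t>0$. By (1), the minimized function then changes by at most
$$t\left(-\frac{c}{\kappa(e(y_\lambda))}+\frac{\lambda|q|}{\rho(|y_\lambda|)}\right)+o(t)<0,$$
a contradiction. So $e(y_\lambda)=0$. Take for $\hat y$ a cluster point of $y_\lambda$ as $\lambda\uparrow1$. □

## 3. Higher-Order Mixed Type Symmetric Programs with Coupled Blocks

Write $x=(x^1,x^2)\in\mathbb R^n$ and $y=(y^1,y^2)\in\mathbb R^m$, and split the other vectors in the same way. A block may be absent. The data are:

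1. closed convex cones $C=C_1\times C_2\subseteq\mathbb R^n$ and $K=C_3\times C_4\subseteq\mathbb R^m$;
2. sets $X\supseteq C$ and $Y\supseteq K$;
3. nonempty compact convex sets $E\subset\mathbb R^n$ and $D\subset\mathbb R^m$;
4. a $C^1$ function $f(x,y)$, and functions $g(x,y,p)$ and $h(x,y,r)$ that are differentiable in $p\in\mathbb R^m$ and $r\in\mathbb R^n$, respectively.

Put
$$a=\nabla_yf(x,y)-z+\nabla_pg(x,y,p),\qquad b=\nabla_uf(u,v)+w+\nabla_rh(u,v,r).$$

**Primal Problem (MHP):**
$$\text{Minimize } G=f(x,y)+s(x|E)-y^Tz+g(x,y,p)-p^T\nabla_pg(x,y,p)-(y^2)^Ta^2$$
subject to
$$-a\in K^*,\quad (y^1)^Ta^1\ge0,\quad x\in C,\quad y\in Y,\quad z\in D,\tag{2}$$
$$(p^i)^Ta^i\ge0,\quad i=1,2.\tag{3}$$

**Dual Problem (MHD):**
$$\text{Maximize } H=f(u,v)-s(v|D)+u^Tw+h(u,v,r)-r^T\nabla_rh(u,v,r)-(u^2)^Tb^2$$
subject to
$$b\in C^*,\quad (u^1)^Tb^1\le0,\quad v\in K,\quad u\in X,\quad w\in E,\tag{4}$$
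$$(r^i)^Tb^i\le0,\quad i=1,2.\tag{5}$$

An infeasible primal has value $+\infty$, and an infeasible dual has value $-\infty$. On $C\times K$, define
$$L(x,y)=f(x,y)+s(x|E)-s(y|D),\qquad \varphi(x)=\sup_{y\in K}L(x,y),\qquad \psi(y)=\inf_{x\in C}L(x,y).$$

We use the following hypotheses.

- **(W)** $G\ge\varphi(x)$ at every feasible point of (MHP), and $H\le\psi(v)$ at every feasible point of (MHD).
- **(A$_g$) at $(x,y)$:** $g(x,y,0)=0$, and $g(x,y,p)\le-\omega(|p|/\rho(|y|))$ for $|p|\le\delta\rho(|y|)$.
- **(A$_h$) at $(x,y)$:** $h(x,y,0)=0$, and $h(x,y,r)\ge\omega(|r|/\rho(|x|))$ for $|r|\le\delta\rho(|x|)$.
- **(A)** Both (A$_g$) and (A$_h$) hold at every point of $C\times K$.

Theorem 1 shows that the convexity assumptions of [1] imply (W). Note that (A$_g$) implies $\nabla_pg(x,y,0)=0$, and (A$_h$) implies $\nabla_rh(x,y,0)=0$.

## 4. Remark

**(a)** Call the data *separable* if $f,g,h$ are sums of functions $f^i,g^i,h^i$ of the separate blocks and $E,D$ are products. The programs of [1] are the separable ones with $X=\{u:u^2\ge0\}$ and $Y=\{y:y^2\ge0\}$. The inclusions $X\supseteq C$ and $Y\supseteq K$ hold if $C_2$ and $C_4$ lie in the nonnegative orthants. They hold for arbitrary cones if the sign restrictions are read as $u^2\in C_2$ and $y^2\in C_4$.

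**(b)** Interchange the two variables, replace $(f,g,h)$ by $(-f,-h,-g)$, and exchange $(C,E,X)$ with $(K,D,Y)$. This turns (MHD) into a program of the form (MHP) with objective $-H$. Every statement therefore has a *mirror image*, which we use without separate proof.

## 5. Duality Theorems

The first theorem is the weak duality argument of [1], arranged to give (W). Its hypothesis (i) and the mirror image of (i) are the assumptions of [1, Theorem 1], as they are used there at feasible points.

**Theorem 1.** *(Weak Duality) Suppose that one of the following holds at each feasible point $(x,y,z,p)$ of (MHP), with functionals that may depend on the point.*

*(i) The data are separable. With respect to $-g^i(x^i,y^i,\cdot)$, the function $-f^i(x^i,\cdot)+(\cdot)^Tz^i$ is higher-order $\mathcal F_i$-pseudoconvex at $y^i$ for $i=1$, and higher-order $\mathcal F_i$-convex at $y^i$ for $i=2$. Moreover, $\mathcal F_i(v^i,y^i;\zeta)+(y^i+p^i)^T\zeta\ge0$ for $v^i\in C_{i+2}$ and $\zeta\in C_{i+2}^*$.*

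*(ii) The function $-f(x,\cdot)+(\cdot)^Tz$ is higher-order $\mathcal F$-convex at $y$ with respect to $-g(x,y,\cdot)$. Moreover, $\mathcal F(v,y;\zeta)+(y+p)^T\zeta\ge0$ for $v\in K$ and $\zeta\in K^*$.*

*Suppose that the mirror image holds for (MHD). Then (W) holds. Furthermore, (W) implies $G\ge H$ for all feasible points.*

**Proof.** Let $v\in K$. In case (ii), take $\zeta=-a$. By (2) and (3),
$$f(x,y)-y^Tz+g-p^T\nabla_pg-f(x,v)+v^Tz\ \ge\ (y+p)^Ta\ \ge\ (y^2)^Ta^2 .$$
In case (i), the left side is a sum over the two blocks. The second summand is at least $(y^2)^Ta^2$ by the same argument. The first is nonnegative because $\mathcal F_1(v^1,y^1;-a^1)\ge(y^1+p^1)^Ta^1\ge0$.

In both cases, $G\ge f(x,v)+s(x|E)-v^Tz\ge L(x,v)$. This and its mirror image give (W). Finally, (W) gives $G\ge L(x,v)\ge H$. □

For $(x,y)\in C\times K$, let $\sigma(x,y)$ be the slope of $-L(x,\cdot)$ on $K$ at $y$. Let $\sigma'(x,y)$ be the slope of $L(\cdot,y)$ on $C$ at $x$. The directional derivative of $L(x,\cdot)$ at $y$ is the continuous concave function
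$$\ell(p)=p^T\nabla_yf(x,y)-s(p|D_y),\qquad D_y=\partial s(y|D).$$
Thus $\sigma(x,y)$ is the least nonnegative number such that
$$\ell(p)\le\sigma(x,y)\,|p|/\rho(|y|)\quad\text{for all }p\in T_K(y).\tag{6}$$
In particular, $\sigma(\cdot,y)$ is continuous for fixed $y$.

The next lemma is the key step. It turns a point of small slope into a feasible point with nearly the same value.

**Lemma 2.** *Let $(x,y)\in C\times K$ and $\sigma=\sigma(x,y)$.*

*(a) If $\sigma=0$, $g(x,y,0)=0$ and $\nabla_pg(x,y,0)=0$, then some $(x,y,z,0)$ is feasible for (MHP) with $G=L(x,y)$.*

*(b) If (A$_g$) holds at $(x,y)$, $0<t\le\delta$ and $t\sigma<\omega(t)$, then some $(x,y,z,p)$ is feasible with $G\le L(x,y)+t\sigma$.*

*(c) If (W) holds and (A$_g$) holds at $(x,y)$, then $\sigma\ge\kappa(\tau)$ for every real $\tau$ with $0<\tau\le\varphi(x)-L(x,y)$.*

**Proof.** Put $T=T_K(y)=T_{C_3}(y^1)\times T_{C_4}(y^2)$. Suppose first that
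$$p\ \text{ maximizes }\ q\mapsto\ell(q)+q^T\nabla_pg(x,y,p)\ \text{ on }T.\tag{7}$$
A minimizer of a finite convex function on $T$ has a subgradient whose negative is normal to $T$ [14, Theorem 27.4]. Hence there is $z\in D_y$ with $p^Tz=s(p|D_y)$ and $a\in N_T(p)$.

The $i$th factor of $T$ is a convex cone containing $C_{i+2}$ and $\pm y^i$. Therefore
$$-a^i\in C_{i+2}^*,\qquad (y^i)^Ta^i=0,\qquad (p^i)^Ta^i=0\qquad(i=1,2).$$
Since $y\in K\subseteq Y$, the point $(x,y,z,p)$ is feasible. Also $y^Tz=s(y|D)$, and $p^Ta=0$ gives $-p^T\nabla_pg=\ell(p)$. Thus
$$G=L(x,y)+\ell(p)+g(x,y,p).\tag{8}$$

(a) By (6), condition (7) holds for $p=0$.

(b) Maximize $\ell+g(x,y,\cdot)$ on the compact set $\{p\in T:|p|\le t\rho(|y|)\}$. The value at $0$ is $0$. Where $|p|=t\rho(|y|)$, the value is at most $t\sigma-\omega(t)<0$. So a maximizer $p$ has $|p|<t\rho(|y|)$ and is a local maximizer on $T$.

Moving from $p$ towards any $q\in T$ and using the concavity of $\ell$ gives (7). Since $g(x,y,p)\le0$, the claim follows from (6) and (8).

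(c) Put $\tau'=\min\{\tau,\omega(\delta)\}$ and $t=\omega^{-1}(\tau')$. If $\sigma<\kappa(\tau)$, then $t\sigma<\omega(t)$. Part (b) and (W) give $\varphi(x)-L(x,y)\le t\sigma<\tau'\le\tau$, a contradiction. □

For unconstrained maximization with a Lipschitz gradient and a Polyak–Łojasiewicz inequality, an analogue of the next lemma is due to Nouiehed et al. [13].

**Lemma 3.** *Assume (W), (I1) and (I2). Let $\bar x\in C$, and let $\bar v$ maximize $L(\bar x,\cdot)$ on $K$. Suppose that (A$_g$) holds at all points of $C\times K$ near $(\bar x,\bar v)$. Then, for every $x\in C$ near $\bar x$, some feasible point of (MHP) has value $\varphi(x)$. Moreover,*
$$|\nabla\varphi|(\bar x)\ge\sigma'(\bar x,\bar v).\tag{9}$$

**Proof.** As $x\to\bar x$ in $C$, we have $\sigma(x,\bar v)\to\sigma(\bar x,\bar v)=0$. By (W) and Lemma 2(b) with $t=\delta$,
$$0\le\varphi(x)-L(x,\bar v)\le\delta\,\sigma(x,\bar v)\to0 .$$
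Apply Lemma 1 to $e=\varphi(x)-L(x,\cdot)$, with $y_0=\bar v$ and a small fixed $R$. Its slope hypothesis is Lemma 2(c). For $x$ near $\bar x$, we obtain maximizers $y_x$ of $L(x,\cdot)$ with $y_x\to\bar v$. Lemma 2(a) at $(x,y_x)$ proves the first assertion.

Since $f$ is $C^1$, the mean value theorem gives
$$\begin{aligned}\varphi(x)-\varphi(\bar x)&\le L(x,y_x)-L(\bar x,y_x)\\&=(x-\bar x)^T\nabla_xf(\bar x,\bar v)+s(x|E)-s(\bar x|E)+o(|x-\bar x|).\end{aligned}$$
So $\varphi^+(\bar x;q)$ is at most the directional derivative of $L(\cdot,\bar v)$ at $\bar x$, for every feasible $q$. This proves (9). □

**Theorem 2.** *(Strong Duality) Assume (W), (I1) and (I2). Let $(\bar x,\bar y,\bar z,\bar p)$ be optimal for (MHP), with value $\mu$. Let $y_0\in K$ and $\chi(\mu-L(\bar x,y_0))<R\le\infty$. Suppose that there is a neighborhood $U$ of $\bar x$ such that, for all $y\in K$ with $d(y,y_0)<R$:*

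*(i) (A$_g$) holds at $(x,y)$ for all $x\in C\cap U$;*

*(ii) $h(\bar x,y,0)=0$ and $\nabla_rh(\bar x,y,0)=0$.*

*Then (MHD) has an optimal solution $(\bar x,\bar v,\bar w,0)$ with value $\mu$, and $d(\bar v,y_0)\le\chi(\mu-L(\bar x,y_0))$.*

**Proof.** By (W), $\varphi(\bar x)\le\mu$. Lemmas 1 and 2(c), applied to $\varphi(\bar x)-L(\bar x,\cdot)$, give a maximizer $\bar v$ of $L(\bar x,\cdot)$ within the stated distance of $y_0$. That distance is less than $R$, so Lemma 3 applies.

Since $\mu$ is the optimal value, Lemma 3 gives $\varphi(x)\ge\mu$ for $x\in C$ near $\bar x$. Hence $\varphi(\bar x)=\mu$, and $\bar x$ is a local minimizer of $\varphi$. By (9), $\sigma'(\bar x,\bar v)=0$.

The mirror image of Lemma 2(a) gives a dual feasible point $(\bar x,\bar v,\bar w,0)$ with $H=L(\bar x,\bar v)=\mu$. It is optimal by weak duality. □

**Theorem 3.** *(Converse Duality) Assume (W), (I1) and (I2). Let $(\bar u,\bar v,\bar w,\bar r)$ be optimal for (MHD), with value $\mu$. Let $x_0\in C$ and $\chi(L(x_0,\bar v)-\mu)<R\le\infty$. Suppose that there is a neighborhood $U$ of $\bar v$ such that, for all $x\in C$ with $d(x,x_0)<R$:*

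*(i) (A$_h$) holds at $(x,y)$ for all $y\in K\cap U$;*

*(ii) $g(x,\bar v,0)=0$ and $\nabla_pg(x,\bar v,0)=0$.*

*Then (MHP) has an optimal solution $(\bar x,\bar v,\bar z,0)$ with value $\mu$.*

**Proof.** Apply the mirror image of Theorem 2. □

We now remove the assumption that an optimal solution exists. Without (I2), the supremum defining $\varphi$ need not be attained, so we construct continuous approximate maximizers. The method is a discrete form of the deformation technique of critical point theory; compare Szulkin [15].

**Lemma 4.** *Assume (I1). Let $c\in\mathbb R$ and $\varepsilon>0$, and suppose that $\sigma>2\varepsilon$ at all points of $C\times K$ where $L\le c$. Let $A\subset C$ be compact and $y_0\in K$. Let $c_0\le c$ satisfy $L(\cdot,y_0)\ge c_0$ on $A$, and put*
$$B=\{y\in K:\varepsilon\,d(y,y_0)\le c+2-c_0\}.$$
*Then there is a continuous map $\beta:A\to B$ with $L(x,\beta(x))>c$ for all $x\in A$.*

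**Proof.** The sets $B$ and $Z=\{(x,y)\in A\times B:L(x,y)\le c\}$ are compact. If $Z$ is empty, take $\beta\equiv y_0$. Otherwise, for $k\in K$, consider the continuous function
$$Q_k(x,y)=(k-y)^T\nabla_yf(x,y)-s(k|D)+s(y|D)-\frac{2\varepsilon|k-y|}{\rho(|y|)}.$$
At each point of $Z$, some feasible direction $q$ has $\ell(q)>2\varepsilon|q|/\rho(|y|)$. Then $Q_{y+tq}(x,y)>0$ for small $t>0$. By compactness, there are $k_1,\dots,k_N\in K$ with $\max_jQ_{k_j}>0$ on $Z$. Define
$$\lambda_j=\tfrac1N\max\{0,\min\{1,\ Q_{k_j},\ c+1-L\}\},$$
$$V=\sum_j\lambda_j(k_j-y),\qquad \Theta=\sum_j\lambda_jQ_{k_j}.$$
These functions of $(x,y)$ are continuous. We have $\Theta\ge0$ everywhere, $\Theta>0$ on $Z$, and $V=0$ wherever $L\ge c+1$.

For $0<t\le1$, the point $y+tV$ is a convex combination of $y$ and the $k_j$, so it lies in $K$. Convexity of $s(\cdot|D)$ and uniform continuity of $\nabla_yf$ on compact sets give
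$$L(x,y+tV)-L(x,y)\ge t\Theta+t|V|\left(\frac{2\varepsilon}{\rho(|y|)}-o(1)\right)$$
as $t\downarrow0$, uniformly on $A\times B$. By (1), we can fix $t$ so small that, on $A\times B$,
$$t\Theta+\varepsilon\,d(y,y+tV)\le L(x,y+tV)-L(x,y)\le1.\tag{10}$$

Put $\beta_0\equiv y_0$ and $\beta_{i+1}(x)=\beta_i(x)+tV(x,\beta_i(x))$. We claim that
$$\beta_i(x)\in B,\qquad \varepsilon\,d(\beta_i(x),y_0)\le L(x,\beta_i(x))-c_0 .$$
This holds for $i=0$, and a step with $V=0$ changes nothing. In any other step, $L(x,\beta_i(x))<c+1$. Then (10) preserves the inequality and gives $L(x,\beta_{i+1}(x))\le c+2$, so $\beta_{i+1}(x)\in B$.

By (10), the sequence $L(x,\beta_i(x))$ is nondecreasing. It increases by at least $t\min_Z\Theta>0$ at each step taken from a value at most $c$. Hence $\beta=\beta_i$ works for every $i>(c-c_0)/(t\min_Z\Theta)$. □

**Theorem 4.** *(Zero Gap and Existence) Assume (W), (A) and (I1).*

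*(I) If at least one program is feasible, then $\inf(\mathrm{MHP})=\sup(\mathrm{MHD})$.*

*(II) If both programs are feasible and (I2) holds, then they have optimal solutions of the form $(\bar x,\bar v,\bar z,0)$ and $(\bar x,\bar v,\bar w,0)$, with a common value $\mu$.*

*(III) In case (II), let $S_P$ be the set of $x$-components of primal optimal solutions, and let $S_D$ be the set of $v$-components of dual optimal solutions. Then all feasible points satisfy*
$$d(x,S_P)\le\chi(G-\mu),\qquad d(v,S_D)\le\chi(\mu-H).$$
*In particular, both distances are at most $\chi(G-H)$.*

**Proof.** We first show that
$$\inf(\mathrm{MHP})=\inf_C\varphi,\qquad \sup(\mathrm{MHD})=\sup_K\psi.\tag{11}$$
Let $\varphi(x)<\infty$ and $0<\eta<\omega(\delta)/\delta$. By (I1), the function $L(x,\cdot)-\eta\,d(\cdot,0)$ has a maximizer $y$ on $K$. By (1), $\sigma(x,y)\le\eta$. Lemma 2(b) gives a feasible point with $G\le\varphi(x)+\delta\eta$. Letting $\eta\downarrow0$ and using (W) proves the first equality. The second is its mirror image.

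(I) By symmetry, assume that (MHD) is feasible. By (W), $c_0=\psi(y_0)$ is finite for some $y_0\in K$. We always have $\sup\psi\le\inf\varphi$. Suppose that this inequality is strict, and choose real numbers $c$ and $\tau>0$ with
$$\sup\psi+\tau\le c\le\inf\varphi-\tau .$$
By Lemma 2(c) and its mirror image, $\sigma\ge\kappa(\tau)$ where $L\le c$, and $\sigma'\ge\kappa(\tau)$ where $L\ge c$.

Take $\varepsilon=\kappa(\tau)/3$, and let $\hat B\subset K$ be the convex hull of the set $B$ in Lemma 4. It is compact. Since $L(\cdot,y_0)\ge c_0$ on all of $C$, the same $B$ serves for every compact $A\subset C$.

The mirror image of Lemma 4 gives a continuous map $\alpha:\hat B\to C$ with $L(\alpha(y),y)<c$. Lemma 4 with $A=\alpha(\hat B)$ gives a continuous map $\beta:A\to\hat B$ with $L(x,\beta(x))>c$.

We finish as in the classical fixed point proofs of minimax theorems [10]. By Brouwer's theorem, $\beta\circ\alpha$ has a fixed point $y$. With $x=\alpha(y)$,
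$$c<L(x,\beta(x))=L(\alpha(y),y)<c,$$
a contradiction. Now (11) proves (I).

(II) and (III). The common value $\mu$ is finite, and $e=\varphi-\mu$ is nonnegative and lower semicontinuous on $C$. Whenever $\varphi(x)<\infty$, Lemmas 1 and 2(c) give a maximizer $y$ of $L(x,\cdot)$. Since $\psi(y)\le\mu$, we have $L(x,y)-\psi(y)\ge e(x)$. If $e(x)>0$, then (9) and the mirror image of Lemma 2(c) give
$$|\nabla e|(x)\ge\sigma'(x,y)\ge\kappa(e(x)).$$
In the smooth Polyak–Łojasiewicz case, this transfer of the inequality to $\varphi$ appears in [18].

Let $(x,y,z,p)$ be any primal feasible point. Lemma 1 gives $\bar x\in C$ with $\varphi(\bar x)=\mu$ and
$$d(x,\bar x)\le\chi(\varphi(x)-\mu)\le\chi(G-\mu).$$
Let $\bar v$ maximize $L(\bar x,\cdot)$. By Lemma 2(a), some $(\bar x,\bar v,\bar z,0)$ is feasible with value $\mu$, so it is optimal. Theorem 2 with $y_0=\bar v$ gives the dual solution $(\bar x,\bar v,\bar w,0)$. The second error bound is the mirror image of the first. □

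**Corollary 1.** *Assume (W) and (I1), and let $c>0$ and $k>1$. Suppose that, for all $(x,y)\in C\times K$ and all $p,r$, we have $g(x,y,0)=h(x,y,0)=0$ and*
$$g(x,y,p)\le-c\,\frac{|p|^k}{\rho(|y|)^k},\qquad h(x,y,r)\ge c\,\frac{|r|^k}{\rho(|x|)^k}.$$
*Then both programs have optimal solutions with equal values, and (III) holds with $\chi(\tau)=k(\tau/c)^{1/k}$.*

**Proof.** Condition (A) holds with $\omega(t)=ct^k$ and every $\delta$. For large $\delta$, Lemma 2(b) with $t=\delta$ and its mirror image show that both programs are feasible. Apply Theorem 4 and Section 2.2 with $\delta$ arbitrarily large. □

### 5.1. Self Duality

Suppose that the block dimensions agree and $(C,E,X)=(K,D,Y)$. Suppose also that $f(x,y)=-f(y,x)$ and $h(u,v,r)=-g(v,u,r)$. By Section 4(b), (MHD) is then (MHP) with the sign of its objective reversed. If (W), (A) and (I1) hold and (MHP) is feasible, Theorem 4 shows that its value is $0$. This value is attained if (I2) also holds.

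### 5.2. Necessity of the Integral Conditions

**Theorem 5.** *Let $\rho$ be a weight, and let $\omega$ be a strictly convex $C^1$ gauge with $\omega'(0)=0$. Let $\mathcal P$ be the class of all pairs of feasible programs (MHP), (MHD) satisfying (W) and (A).*

*(I) Every pair in $\mathcal P$ has equal optimal values if and only if (I1) holds.*

*(II) The following are equivalent:*

- *(a) (I1) and (I2) hold;*
- *(b) in every pair in $\mathcal P$, both programs are solvable with equal values;*
- *(c) in every pair in $\mathcal P$ with (MHP) solvable, (MHD) is solvable with the same value.*

*Both statements remain true if $\mathcal P$ is restricted to pairs satisfying the convexity hypotheses of Theorem 1.*

**Proof.** Theorem 4 gives sufficiency in (I) and shows that (a) implies (b). Clearly (b) implies (c). It remains to construct counterexamples.

Extend $\omega$ to $t>\delta$ by $\omega(\delta)+\omega'(\delta)(t-\delta)+(t-\delta)^2$, and put $\Omega(t)=\omega(|t|)$. Then $\Omega'$ is a homeomorphism of $\mathbb R$. The conjugate $\Omega^*$ is even, convex, superlinear, and strictly increasing on $[0,\infty)$. Also $\Omega^*(q)=o(q)$ as $q\to0$.

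Take $n=m=1$ with only the second blocks present. Let $C=K=X=Y=\mathbb R$ and $E=D=\{0\}$. Let $\xi$ and $\eta$ be the values at $x$ and $y$ of a fixed primitive of $1/\rho(|\cdot|)$. For a $C^1$ function $k$ and functions $\lambda,\lambda'\ge1$ of $(x,y)$, put
$$f=k(\xi,\eta),\qquad g=-\lambda\,\Omega\big(p/\rho(|y|)\big),\qquad h=\lambda'\,\Omega\big(r/\rho(|x|)\big).$$
Then (A) holds, and the constraints reduce to $a=0$ and $b=0$. Each base point has exactly one feasible $p$ and one feasible $r$, and there
$$G=k+\lambda\,\Omega^*(k_\eta/\lambda),\qquad H=k-\lambda'\,\Omega^*(k_\xi/\lambda').\tag{12}$$

*Suppose that (I1) fails.* Choose the primitive with range $(0,l)$, where $l<\infty$. Choose $M>0$ with $\Omega^*(M)\ge M(1+2l)$, and put
$$k=M\left(\frac{\xi}{\xi+\eta}+\xi-\eta\right).$$
Then $-Ml<k<M(1+l)$, $k_\xi\ge M$ and $k_\eta\le-M$.

The quantity $\lambda\Omega^*(k_\eta/\lambda)$ is continuous in $\lambda$. It is at least $M(1+2l)$ at $\lambda=1$ and tends to $0$ as $\lambda\to\infty$. So we can choose $\lambda(x,y)\ge1$ with $G\equiv M(1+l)$. Likewise, we can choose $\lambda'(x,y)\ge1$ with $H\equiv-Ml$. Thus (W) holds and both programs are solvable, but their values differ. This proves necessity in (I) and shows that (c) fails.

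*Suppose that (I1) holds and (I2) fails.* The primitive now has range $\mathbb R$. Let $\pi$ be the inverse of $\Omega^*$ on $[0,\infty)$. For $0<\tau\le\omega(\delta)$,
$$\Omega^*(2\kappa(\tau))\ge2\kappa(\tau)\,\omega^{-1}(\tau)-\tau=\tau .$$
Hence $\pi(\tau)\le2\kappa(\tau)$, and so $\int_0^1d\tau/\pi(\tau)=\infty$. Since $\pi$ is concave, also $\int_1^\infty d\tau/\pi(\tau)=\infty$. Therefore
$$\int_{e(\eta)}^1\frac{d\tau}{\pi(\tau)}=\eta$$
defines a decreasing $C^1$ bijection $e:\mathbb R\to(0,\infty)$ with $e'=-\pi(e)$.

Take $k=-e(\eta)$ and $\lambda=\lambda'=1$. By (12), $G=0=\varphi$ and $H=-e(\eta)=\psi$. So (W) holds and every primal feasible point is optimal, but the dual supremum $0$ is not attained. Again (c) fails.

Finally, both examples satisfy hypothesis (ii) of Theorem 1. Let $(x,y,0,\hat p)$ be feasible, and abbreviate $g(x,y,p)$ to $g(p)$. Concavity of $g$, the equation $f_y+g'(\hat p)=0$ and (W) give, for all $v$ and $p$,
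$$f(x,y)+g(p)-pg'(p)\ge G+\hat p\,(-f_y-g'(p))\ge f(x,v)+\hat p\,(-f_y-g'(p)).$$
This is higher-order $\mathcal F$-convexity with $\mathcal F(v,y;\zeta)=\hat p\,\zeta$. The remaining condition holds because $K^*=\{0\}$. The dual side is the mirror image. □

### 5.3. Examples

**(a) A coupled, degenerate, nonconvex pair.** Let all four blocks be one-dimensional, with cones $\mathbb R_+$, and let $X=Y=\mathbb R\times\mathbb R_+$. Let $E=D=\{(t,-t):|t|\le1\}$ and $\mathbf 1=(1,1)$. Put
$$P(x)=x_1^4+22x_1^2x_2^2+x_2^4,\qquad \alpha=P(x-\mathbf 1),\qquad \beta=P(y-\mathbf 1),$$
$$f=\alpha-\beta+\tfrac12\sin\alpha\sin\beta,\qquad g=-\tfrac12|p|^4,\qquad h=\tfrac12|r|^4 .$$

Let $(u,v,w,r)$ be dual feasible, and put $q=\mathbf 1-u$. Since $\frac12\le\partial f/\partial\alpha\le\frac32$ and $|q|^4\le P(q)$, Euler's identity gives
$$f(u,v)+q^T\nabla_uf(u,v)+h(q)\le f(\mathbf 1,v)+\left(\tfrac32-2+\tfrac12\right)P(q)=f(\mathbf 1,v).$$
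By convexity, $h(r)-r^T\nabla h(r)\le h(q)-q^T\nabla h(r)$. Substituting $\nabla h(r)=b-\nabla_uf-w$ and using (4), we obtain
$$H\le f(\mathbf 1,v)+\mathbf 1^Tw-s(v|D)-\mathbf 1^Tb+u^1b^1\le L(\mathbf 1,v)=\psi(v).$$
The same argument applies to $G$. So (W) holds, and Corollary 1 applies with $\rho\equiv1$ and $k=4$.

The point $x=y=\mathbf 1$, $z=p=0$ is optimal. There $a=0$ and $\nabla_{pp}g=0$, so hypotheses (i) and (ii) of [1, Theorem 2] both fail. The function $L(\cdot,\mathbf 1)$ is not quasiconvex: it equals $18$ at $(3,1)$ and $(1,3)$, and $24$ at $(2,2)$.

In the remaining examples, $n=m=1$, only the second blocks are present, and $E=D=\{0\}$. Unless stated otherwise, $C=K=X=Y=\mathbb R$.

**(b) Optimal solutions with $\bar p\ne0$.** Let $f=(x^2-y^2)/2$, $g=-p^2/2$ and $h=r^2/2$. At feasible points, $G=x^2/2$ and $H=-v^2/2$. Every $(0,y,0,-y)$ is primal optimal, while dual optimality requires $v=0$. Thus Theorem 2 must allow $\bar v\neq\bar y$.

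**(c) Vanishing at the origin cannot be replaced by (iv).** Let $f=0$ and
$$g=\sinh(x+y)+p\cosh(x+y)-\tfrac14p^2,\qquad h=\sinh(x+y)+r\cosh(x+y)+\tfrac14r^2 .$$
Hypotheses (i) and (iv) of [1, Theorem 2] hold everywhere. At feasible points, $G=\sinh(x+y)+\cosh^2(x+y)$ and $H=\sinh(u+v)-\cosh^2(u+v)$. The optimal values are $3/4$ and $-3/4$, although (W) holds because $L=0$.

**(d) The inclusion $Y\supseteq K$ cannot be omitted.** Let $Y=\mathbb R_+$, $f=x^2/2-(y+1)^2$, $g=-p^2/2$ and $h=r^2/2$. Then $G=x^2/2+(y+1)^2$ and $H=-(v+1)^2$. Conditions (W) and (A) hold, but the optimal values are $1$ and $0$.

## 6. Special Cases

**(i)** Consider the programs of [1] with $C_2$ and $C_4$ the nonnegative orthants and with $C^2$ data. Suppose that $g,\nabla_pg$ vanish at $p=0$, that $h,\nabla_rh$ vanish at $r=0$, and that (W) holds. Then Theorem 2 contains [1, Theorem 2].

Indeed, under the hypotheses of that theorem, its multiplier calculation gives
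$$\bar p=0,\qquad \bar y\in K,\qquad (\bar y^i)^T\bar a^i=0,\qquad \bar y^T\bar z=s(\bar y|D).$$
Hence $\mu=L(\bar x,\bar y)$.

The positive definite alternative allowed there for $J=\nabla_{p^1p^1}g^1(\bar x^1,\bar y^1,0)$ cannot occur. If it did, we could solve $\nabla_{p^1}g^1=t\bar a^1$ for small $t>0$, obtaining $p^1=tJ^{-1}\bar a^1+o(t)$. Since $\bar a^1\ne0$, this point would be feasible and would change $G$ by $-\frac12(p^1)^TJp^1+o(t^2)<0$.

So both Hessians are negative definite, and (A$_g$) holds near $(\bar x,\bar y)$ with $\rho\equiv1$ and a quadratic gauge. Theorem 2 with $y_0=\bar y$ and small $R$ gives $\bar v=\bar y$.

The feasibility and equal-value assertions of [1, Theorem 2] are also stated there without convexity and under (iv) alone. We make no claim in that setting.

**(ii)** Omitting the first blocks gives Wolfe type programs, and omitting the second gives Mond–Weir type programs. Theorems 2–4 also hold when constraints (3) and (5) are deleted, provided that (W) holds on the enlarged feasible sets. The reason is that the points constructed in Lemma 2 remain feasible.

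**(iii)** Let $f$ be $C^2$, $g=\frac12p^T\nabla_{yy}f\,p$ and $h=\frac12r^T\nabla_{xx}f\,r$. Suppose that (W) holds and that, for some $c>0$,
$$\nabla_{xx}f\succeq c(1+|x|)^{-2}I,\qquad \nabla_{yy}f\preceq-c(1+|y|)^{-2}I\qquad\text{on }C\times K.$$
By Corollary 1 with $\rho(t)=1+t$, both second-order programs are solvable with equal values.

**(iv)** Let the cones be the whole spaces and $E=D=\{0\}$. Let $g=-\nu|p|^2/2$ and $h=\nu|r|^2/2$, with $\nu>0$. Then (W) is the two-sided Polyak–Łojasiewicz inequality of [16,18], and Corollary 1 gives a saddle point for every $C^1$ kernel satisfying it.

## 7. Conclusions

Under the weak duality condition (W), compatible sign restrictions and the growth condition (A), two integrals govern mixed type higher-order symmetric duality. For feasible programs, divergence of $\int^\infty dt/\rho(t)$ excludes a duality gap. Convergence of $\int_0|\log\omega(t)|\,dt$ then gives optimal solutions and error bounds. For strictly convex $C^1$ gauges with $\omega'(0)=0$, both conditions are necessary over the class considered. The proofs use compactness in finite dimensions and a scalar objective, and we leave infinite-dimensional and multiobjective versions open.

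## References

1. Ahmad, I.; Verma, K.; Al-Homidan, S. Mixed type nondifferentiable higher-order symmetric duality over cones. *Symmetry* **2020**, *12*, 274.
2. Azé, D.; Corvellec, J.-N. Characterizations of error bounds for lower semicontinuous functions on metric spaces. *ESAIM Control Optim. Calc. Var.* **2004**, *10*, 409–425.
3. Chandra, S.; Husain, I.; Abha. On mixed symmetric duality in mathematical programming. *Opsearch* **1999**, *36*, 165–171.
4. Chen, X. Higher-order symmetric duality in nondifferentiable multiobjective programming problems. *J. Math. Anal. Appl.* **2004**, *290*, 423–435.
5. Corvellec, J.-N.; Motreanu, V.V. Nonlinear error bounds for lower semicontinuous functions on metric spaces. *Math. Program.* **2008**, *114*, 291–319.
6. Dantzig, G.B.; Eisenberg, E.; Cottle, R.W. Symmetric dual nonlinear programs. *Pac. J. Math.* **1965**, *15*, 809–812.
7. Debnath, I.P.; Gupta, S.K.; Ahmad, I. A note on strong duality theorem for a multiobjective higher order nondifferentiable symmetric dual programs. *Opsearch* **2016**, *53*, 151–156.
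8. Dubey, R.; Kumar, R.; Alam, K.; Mishra, L.N.; Mishra, V.N. A class of new type unified non-differentiable higher order symmetric duality theorems over arbitrary cones under generalized assumptions. *Yugosl. J. Oper. Res.* **2022**, *32*, 189–202.
9. Gulati, T.R.; Gupta, S.K. Higher-order symmetric duality with cone constraints. *Appl. Math. Lett.* **2009**, *22*, 776–781.
10. Kakutani, S. A generalization of Brouwer's fixed point theorem. *Duke Math. J.* **1941**, *8*, 457–459.
11. Kurdyka, K. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* **1998**, *48*, 769–783.
12. Mangasarian, O.L. Second and higher-order duality in nonlinear programming. *J. Math. Anal. Appl.* **1975**, *51*, 607–620.
13. Nouiehed, M.; Sanjabi, M.; Huang, T.; Lee, J.D.; Razaviyayn, M. Solving a class of non-convex min-max games using iterative first order methods. *Adv. Neural Inf. Process. Syst.* **2019**, *32*.
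14. Rockafellar, R.T. *Convex Analysis*; Princeton University Press: Princeton, NJ, USA, 1970.
15. Szulkin, A. Minimax principles for lower semicontinuous functions and applications to nonlinear boundary value problems. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **1986**, *3*, 77–109.
16. Thoma, V.; Shen, Z.; He, N. On the connectedness of sublevel sets in invex optimization. *arXiv* **2026**, arXiv:2604.12045.
17. Verma, K.; Mathur, P.; Gulati, T.R. A new approach on mixed type nondifferentiable higher-order symmetric duality. *J. Oper. Res. Soc. China* **2019**, *7*, 321–335.
18. Yang, J.; Kiyavash, N.; He, N. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. *Adv. Neural Inf. Process. Syst.* **2020**, *33*, 1153–1165.
19. Zălinescu, C. On second-order generalized convexity. *J. Optim. Theory Appl.* **2016**, *168*, 802–829.
20. Zhong, C.-K. A generalization of Ekeland's variational principle and application to the study of the relation between the weak P.S. condition and coercivity. *Nonlinear Anal.* **1997**, *29*, 1421–1431.
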